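# PRIMAL ATTAINMENT AND RECURRENCE FOR ENTROPY-LIKE MINIMIZATION ON GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an entropy $\operatorname{tr}\phi(X)$ over positive semidefinite matrices indexed by an infinite connected graph of bounded degree. There are infinitely many local linear constraints, which fix the local mass and satisfy a uniform interior condition. The question is whether the formula that recovers a primal solution from the dual always yields a bounded operator. For vertex-transitive graphs, and closed strictly convex $\phi$ finite on $(0,\infty)$, this happens exactly when the graph has subexponential growth and $\phi$ either is superlinear or passes an integral test against the spectrum of the Laplacian. For Burg's entropy we give an exact criterion on every graph of bounded degree. It is a recurrence property of reversible Markov chains, and reduces to ordinary recurrence in the transitive case. In particular, maximum determinant completions of uniformly feasible data on finite subgraphs of $\mathbb Z^2$ have condition numbers bounded independently of their size, and their inverses can be computed to fixed accuracy in linear time. On $\mathbb Z^3$ the bound fails.

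**Key words.** entropy, duality, primal attainment, covariance extension, matrix completion, recurrence

**AMS subject classifications.** primary 90C25, 15A83; secondary 47A57, 60J10, 62M15

## 1. Introduction.

Covariance estimation on a large network leads to problems of the form

$$\text{(EP)}\qquad \inf\ \operatorname{tr}\phi(X)\quad\text{subject to}\quad \langle A_i,X\rangle=b_i\ \ (i\in\mathcal I),\qquad X\succeq0 .$$

The symmetric matrix $X$ is indexed by the vertices of a graph $G$, each $A_i$ involves only a few nearby vertices, and $\phi$ is strictly convex. When $\phi(x)=-\log x$ and the constraints prescribe the entries on the diagonal and the edges, (EP) is the maximum determinant completion problem [Dempster, 1972], [Grone, Johnson, Sá, and Wolkowicz, 1984]. Other objectives appear in [Lewis, 1996] and [Zwiernik, 2023]. For translation-invariant data on $\mathbb Z^m$, the Fourier transform turns $X$ into a spectral density, the trace per vertex into an integral, and the constraints into finitely many trigonometric moments. This is maximum entropy spectral estimation [Burg, 1975].

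The Lagrangian dual of (EP) is

$$\text{(DEP)}\qquad \sup_\lambda\ \sum_i b_i\lambda_i-\operatorname{tr}\phi^*\Big(\sum_i\lambda_iA_i\Big).$$

Put $d=\lim_{x\to\infty}\phi(x)/x$, and let $\psi=(\phi^*)'$, a function on $(-\infty,d)$. Formal differentiation suggests the primal solution

$$X=\psi(\Lambda),\qquad \Lambda=\sum_i\lambda_iA_i. \tag{1.1}$$

For integral functionals with finitely many constraints, the validity of this formula is the subject of [Borwein and Lewis, 1991]. Their Theorem 4.8 justifies it when the dual solution stays uniformly below $d$. Their Theorem 5.5 guarantees this in advance, for Lipschitz constraint functions on an interval, by a growth condition on $\psi$. They note that the argument depends on the underlying space.

For Burg's entropy and stationary data, the formula holds in dimensions one and two, while in higher dimensions a singular measure can appear. See [Woods, 1976], [Lang and McClellan, 1982], [Borwein and Lewis, 1993], and [Ringh, Karlsson, and Lindquist, 2016]. For nonstationary data, the results known to us rest on factorization and concern band or chordal patterns [Dym and Gohberg, 1981], [Gohberg, Kaashoek, and Woerdeman, 1989]. They do not reach the square lattice. For general infinite systems of constraints the formula can fail [Borwein, 1993].

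We determine when (1.1) is valid without any symmetry of the data. On an infinite graph the trace diverges, so we ask for a *regular solution*: a bounded $\lambda$ for which (1.1) defines a bounded feasible operator. All local problems on $G$ turn out to have regular solutions exactly when their finite subproblems obey bounds independent of size. Bounds of this kind, on the unknown solution or on a Hessian there, enter as hypotheses or parameters in [Ravikumar, Wainwright, Raskutti, and Yu, 2011], [Zhang, Fattahi, and Sojoudi, 2018], and [Shin, Anitescu, and Zavala, 2022].

Under the constraint qualification of §2 we prove two characterizations.

* **Any entropy, transitive graphs** (Theorem 4.4). Regular solutions always exist if and only if $G$ has subexponential growth and either $d=\infty$ or $\int\psi(d-cs)\,dN(s)=\infty$ for all $c>0$. Here $N$ is the spectral distribution of the Laplacian.
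* **Burg's entropy, all graphs of bounded degree** (Theorem 4.11). Regular solutions always exist if and only if $G$ is *robustly recurrent* (Definition 4.6). For transitive graphs this means that simple random walk is recurrent.

So the threshold between dimensions two and three in spectral estimation is Pólya's threshold for random walks, and it survives the loss of Fourier analysis. We do not give a criterion for general entropies on nontransitive graphs.

The main step is Theorem 4.3. It shows that a singular positive semidefinite matrix of finite range has, on average and up to constants, at least as much spectrum near zero as the Laplacian. The phenomenon is related to the absence of condensation in two dimensions [Hohenberg, 1967], [Chester, Fisher, and Mermin, 1969], and of symmetry breaking on recurrent graphs [Cassi, 1992]. In those works the interaction is given. Here it is the unknown multiplier, and it may have either sign.

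Section 2 contains the duality theory and §3 the counterexamples. The characterizations are proved in §4. For analytic $\psi$ with $\psi'>0$, §5 gives uniqueness and locality. Section 6 treats particular graphs and entropies.

## 2. Duality.

Throughout, $G$ is an infinite connected graph with vertex set $V$ and degrees at most $D$. We write $B(x,R)$ for balls in the graph distance, and $v_R=\sup_x|B(x,R)|$. The graph has *subexponential growth* if $v_R=e^{o(R)}$, or equivalently if

$$\sigma(\alpha):=\sup_x\sum_y e^{-\alpha\operatorname{dist}(x,y)}<\infty\quad\text{for all }\alpha>0 .$$

A *kernel* is a real symmetric $V\times V$ matrix $X$. Its principal submatrix on $F$ is $X_F$, and $X\succeq0$ means that $X_F\succeq0$ for all finite $F$. A matrix has *range* $r$ if its entries vanish at distances greater than $r$. We write $\langle A,X\rangle=\sum A_{xy}X_{xy}$, and use $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. By the Schur product theorem, $\circ$ preserves positive semidefiniteness.

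**DEFINITION 2.1.** An *entropy* is a closed convex function $\phi:\mathbb R\to(-\infty,\infty]$, strictly convex on its domain, with $(0,\infty)\subset\operatorname{dom}\phi\subset[0,\infty)$.

The conjugate $\phi^*$ is then essentially smooth, and the interior of its domain is $(-\infty,d)$ [Borwein and Lewis, Lemma 4.2 and Thm. 4.6, 1991]. Hence $\psi$ is continuous, nonnegative, and nondecreasing. It takes every positive value, and $\psi(y)\to\infty$ as $y\uparrow d$.

**DEFINITION 2.2.** A *local problem* consists of data $b\in\ell_\infty(\mathcal I)$ and kernels $A_i$, supported on nonempty sets $S_i\times S_i$, with two properties.

(i) For some integer $r\ge1$, all $\|A_i\|$ and all $\operatorname{diam}S_i$ are at most $r$, and each vertex lies in $S_i$ for at most $r$ indices.

(ii) Some of the sets $S_i$, called *cells*, partition $V$, and for these $A_i$ is the coordinate projection onto $S_i$.

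The constraint qualification is the following.

(CQ) *For some $\varepsilon\in(0,1]$, whenever $\|b'-b\|_\infty\le\varepsilon$ there is a kernel $Y\succeq0$ with $\langle A_i,Y\rangle=b_i'$ for all $i$.*

A *regular solution* is a vector $\lambda\in\ell_\infty(\mathcal I)$ such that the bounded operator $\Lambda=\sum\lambda_iA_i$ has its spectrum in $(-\infty,d)$ and $\langle A_i,\psi(\Lambda)\rangle=b_i$ for all $i$.

Fix $M\ge\|b\|_\infty+1$. By (ii), the kernels in (CQ) have entries bounded by $M$, although they need not be bounded operators. Unless otherwise stated, $C$ denotes positive constants depending only on $G,\phi,r,\varepsilon,M$.

*Example 2.3.* A *completion problem* prescribes the diagonal of $X$ and its entries on some set of pairs at bounded distance. For bounded data, (CQ) holds exactly when some completion satisfies $Y\succeq\varepsilon'I$ with $\varepsilon'>0$. In one direction, a small change in the prescribed entries has small norm. In the other, we can lower the diagonal by $\varepsilon$, complete, and add $\varepsilon I$.

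For Burg's entropy $\phi(x)=-\log x$ we have $d=0$ and $\psi(y)=-1/y$. A regular solution then amounts to a bounded, boundedly invertible completion $X\succeq 0$ whose inverse vanishes at the unprescribed positions. Since $\log\det(I+X^{-1}Z)\le\langle X^{-1},Z\rangle$, with equality to first order, this vanishing says precisely that no feasible change $Z$ of finitely many entries improves the objective.

A *window* is a nonempty finite union $F$ of cells. Let (EP$_F$) and (DEP$_F$) be the problems of §1 for $F\times F$ matrices, with the constraints $\mathcal I_F=\{i:S_i\subset F\}$.

**PROPOSITION 2.4.** *Under* (CQ), *problem* (EP$_F$) *has a unique solution $X^F$, and* (DEP$_F$) *has a solution. For any dual solution $\lambda^F$, the matrix $\Lambda^F=\sum\lambda_i^FA_i$ has eigenvalues less than $d$. Moreover $X^F=\psi(\Lambda^F)$, and $X^F$ minimizes $\operatorname{tr}\phi(\cdot)-\langle\Lambda^F,\cdot\rangle$.*

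*Proof.* By [Lewis, 1996], $\operatorname{tr}\phi$ is closed and convex, and its conjugate $\operatorname{tr}\phi^*$ is essentially smooth with gradient $\psi(\Lambda)$. By (CQ), the data lie in the interior of the image of the semidefinite cone, so there is a positive definite feasible matrix. The feasible set is compact by (ii). Thus both problems are attained with equal values [Rockafellar, Cor. 31.2.1, 1970]. Every optimal pair satisfies $X\in\partial(\operatorname{tr}\phi^*)(\Lambda)$, and the claims follow. □

**PROPOSITION 2.5.** *Suppose* (CQ) *holds. If $\|\lambda^F\|_\infty$ and $\|X^F\|$ stay bounded along a sequence of windows increasing to $V$, then there is a regular solution.*

*Proof.* Since $\psi(y)\to\infty$ as $y\uparrow d$, the spectra of the $\Lambda^F$ lie in one compact interval $J\subset(-\infty,d)$. Fix $y_0\in J$. Extend $\lambda^F$ by $y_0$ on the cells outside $F$ and by zero on the remaining indices. The corresponding operator is $\Lambda^F\oplus y_0I$.

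Along a subsequence the extended vectors converge coordinatewise to some $\lambda\in\ell_\infty$. The operators then converge strongly to $\Lambda$, whose spectrum lies in $J$. By polynomial approximation, $\psi(\Lambda^F\oplus y_0I)\to\psi(\Lambda)$ strongly. Each constraint holds for all large $F$, and so in the limit. □

We next bound the multipliers. The first lemma replaces a general feasible kernel by a bounded one, much as Theorem 2.9 of [Borwein and Lewis, 1991] does for functions. The method is Fejér smoothing.

**LEMMA 2.6.** *Suppose $G$ has subexponential growth and* (CQ) *holds. For any signs $s_i=\pm1$ there is a kernel $Y$ with $C^{-1}I\preceq Y\preceq CI$ and $s_i(\langle A_i,Y\rangle-b_i)\ge\varepsilon/2$ for all $i$.*

*Proof.* Let $Y^0\succeq0$ have data $b+\varepsilon s$. Let $e_x$ be the unit vector in $\ell_2(V)$ proportional to $e^{-\alpha\operatorname{dist}(x,\cdot)}$, and put $k_{xy}=\langle e_x,e_y\rangle$. Pointwise, $e_y\ge e^{-2\alpha\operatorname{dist}(x,y)}e_x$. Therefore

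$$e^{-2\alpha\operatorname{dist}(x,y)}\le k_{xy}\le1,\qquad\text{and also}\qquad\sum_yk_{xy}\le\sigma(\alpha)^2 .$$

The kernel $Y=Y^0\circ k+\alpha I$ satisfies $\alpha I\preceq Y\preceq(M\sigma(\alpha)^2+\alpha)I$. On each $S_i\times S_i$ its entries differ from those of $Y^0$ by at most $(2rM+1)\alpha$. It remains to take $\alpha$ small. □

It follows that some $Y$ with $C^{-1}I\preceq Y\preceq CI$ is exactly feasible. Indeed, the data of such kernels form a compact convex subset of $\mathbb R^{\mathcal I}$, and by the lemma no finitely supported functional strictly separates this set from $b$.

Say that an index $i$ is *inside* a ball $B$ if $S_i\subset B$, and is *cut* by $B$ if $S_i$ meets both $B$ and its complement. The next lemma is a discrete form of the hole-filling argument of elliptic regularity theory.

**LEMMA 2.7.** *Suppose $G$ has subexponential growth. Let $\mu\in\ell_\infty(\mathcal I)$, $L>0$, and $g:V\to[0,\infty)$ satisfy, for every ball $B$,*

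$$\sum_{i\text{ inside }B}|\mu_i|\le L\sum_{i\text{ cut by }B}|\mu_i|+\sum_{x\in B}g(x).$$

*Put $q=L/(1+L)$. Then $|\mu_j|\le q^{-1}\sum_xq^{\operatorname{dist}(o,x)/r}g(x)$ whenever $o\in S_j$.*

*Proof.* Let $m_k$ be the sum of $|\mu_i|$ over the indices inside $B(o,kr)$, and let $g_k$ be the sum of $g$ over that ball. The cut indices contribute at most $m_{k+1}-m_k$, so

$$m_k\le qm_{k+1}+(1-q)g_k .$$

Subexponential growth gives $q^km_k\to0$. Hence $|\mu_j|\le m_1\le(1-q)\sum_{k\ge1}q^{k-1}g_k$. Interchanging the sums gives the result. □

**PROPOSITION 2.8.** *If $G$ has subexponential growth and* (CQ) *holds, then $\|\lambda^F\|_\infty\le C$ and $\|\Lambda^F\|\le C$ for all windows $F$.*

*Proof.* Write $X=X^F$, and let $\lambda$ be $\lambda^F$ extended by zero. Take $Y$ from Lemma 2.6, with signs such that $s_i\lambda_i=|\lambda_i|$. Given a ball $B$, put $U=F\cap B$, $W=F\setminus B$, and $Z=Y_U\oplus X_W$.

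The matrix $X_U\oplus X_W$ is the average of $X$ and its conjugate by a diagonal matrix of signs. By convexity, $\operatorname{tr}\phi(X)\ge\operatorname{tr}\phi(X_U)+\operatorname{tr}\phi(X_W)$. Proposition 2.4 now gives

$$\sum_{i\in\mathcal I_F}\lambda_i(\langle A_i,Z\rangle-b_i)\le\operatorname{tr}\phi(Z)-\operatorname{tr}\phi(X)\le\operatorname{tr}\phi(Y_U)-\operatorname{tr}\phi(X_U)\le C|B| .$$

The last step uses the spectral bounds on $Y$, an affine minorant of $\phi$, and $\operatorname{tr}X_U\le M|U|$.

On the left, an index inside $B$ contributes at least $\varepsilon|\lambda_i|/2$, a cut index contributes at least $-C|\lambda_i|$, and the others contribute zero. Lemma 2.7, with $g$ constant, bounds $\|\lambda\|_\infty$. Since $\Lambda^F$ has range $r$, its norm is bounded as well. □

This does not bound $X^F$. When $d<\infty$, the top eigenvalue of $\Lambda^F$ may still approach $d$.

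## 3. Examples.

We give two ways in which (1.1) can fail under (CQ). In the first, all the constraints are diagonal.

*Example 3.1.* Let $\phi$ be any entropy, and suppose $\sigma(\alpha)=\infty$ for some $\alpha>0$. Put $a=e^{-\alpha}$. We construct a local problem that satisfies (CQ) and has no regular solution.

Choose a maximal matching of $G$ and call its edges *pairs*. Join two pairs when their distance is at most 3. This gives a graph $G'$ of bounded degree. Every vertex of $G$ is within distance 1 of a pair. Sending it to such a pair is a map with bounded fibers that does not increase distances. So $G'$ contains finite rooted trees $T$, the breadth-first trees of balls, of arbitrarily large weight

$$w(T)=\sum_{p\in T}a^{\operatorname{depth}p}.$$

Deleting a fixed finite set $S$ of pairs from $T$ leaves a bounded number of subtrees, of total weight at least $w(T)-|S|$. We can therefore choose disjoint trees $T_k$ with $w(T_k)\to\infty$.

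For each pair $p=(x,x')$ in these trees, impose $X_{xx}+X_{x'x'}=2$, and write $\xi_p=(X_{xx}-X_{x'x'})/2$. At all other vertices impose $X_{xx}=1$. For a pair $p$ with parent $p^-$, impose

$$\xi_p-\tfrac a4\,\xi_{p^-}=\tfrac12\ \text{ if $p^-$ is a root},\qquad \xi_p-a\,\xi_{p^-}=\tfrac{1-a}2\ \text{ otherwise}.$$

The solutions are $\xi_p=\frac12+\frac14a^{\operatorname{depth}p}\xi_{\rm root}$. Thus $\xi_p\in[\frac14,\frac34]$ away from the roots for every feasible $X$. If the data move by $\varepsilon$ and we keep $\xi_{\rm root}=0$, each $\xi_p$ moves by at most $\varepsilon/(1-a)$. So (CQ) holds.

Suppose there is a regular solution. Then $\Lambda$ is diagonal. Put $\tau_p=\Lambda_{xx}-\Lambda_{x'x'}$. Away from the roots we have $\psi(\Lambda_{xx})\ge\frac54$ and $\psi(\Lambda_{x'x'})\le\frac34$, so $\tau_p\ge\tau$ for some fixed $\tau>0$. The direction obtained by varying $\xi_{\rm root}$ in $T_k$ is annihilated by every $A_i$, and hence by $\Lambda$. This gives

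$$-\tau_{\rm root}=\tfrac14\sum_{p\in T_k,\ p\ne\rm root}a^{\operatorname{depth}p}\,\tau_p\ \ge\ \tfrac\tau4\,(w(T_k)-1),$$

which contradicts the boundedness of $\Lambda$.

The second example is the counterpart of a singular part in a spectral measure. Let $G$ be vertex-transitive, with Laplacian $(\Delta f)(x)=\sum_{y\sim x}(f(x)-f(y))$. Its *spectral distribution*

$$N(s)=\big(1_{[0,s]}(\Delta)\big)_{xx}$$

does not depend on $x$, and $dN$ is a probability measure on $(0,2D]$.

*Example 3.2.* Suppose that $G$ is vertex-transitive with subexponential growth, that $d<\infty$, and that $\int\psi(d-cs)\,dN(s)<\infty$ for some $c>0$. We construct a completion problem that satisfies (CQ) and has no regular solution, invariant or otherwise.

Choose $a>0$ with $\psi(d-a)>0$. Let $h(s)=a\big(1-(1-s/(2D))^n\big)$, with $n$ so large that $h'(0)>c$. Then $0<h\le a$ on $(0,2D]$ and $h(s)\ge cs$ near zero, so $\int\psi(d-h(s))\,dN(s)<\infty$. The operator $H=h(\Delta)$ has range $n$ and zero row sums. For $0<t\le1$ put

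$$\Lambda^t=(d-t)I-H,\qquad X^t=\psi(\Lambda^t).$$

As $t\downarrow0$, the kernels $X^t$ increase in the semidefinite order, and their constant diagonals have a finite limit. So their entries converge uniformly to those of a kernel $X^0\succeq\psi(d-a)I$. Prescribe

$$X_{xy}=X^0_{xy}+1\qquad\text{whenever }\operatorname{dist}(x,y)\le n .$$

By Example 2.3, (CQ) holds.

Suppose there is a regular solution. Then $\Lambda$ has range $n$, and $\Lambda\preceq(d-\eta)I$ for some $\eta>0$. By subexponential growth there are balls $F_j=B(o,R_j)$ with $|B(o,R_j+1)|/|F_j|\to1$. For each fixed $R$, only $o(|F_j|)$ vertices of $F_j$ lie within distance $R$ of its complement.

Fix $t$. Monotonicity of the gradient of $\operatorname{tr}\phi^*$ gives, for every finite $F$,

$$\langle\Lambda_F-\Lambda^t_F,\ \psi(\Lambda_F)-\psi(\Lambda^t_F)\rangle\ge0 .$$

For a polynomial $p$, the matrices $p(\Lambda_F)$ and $p(\Lambda)$ have the same rows at vertices far enough from $V\setminus F$. The same holds for $\Lambda^t$. Approximating $\psi$ uniformly by polynomials on a compact interval containing all these spectra, we obtain

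$$\liminf_j\ \frac1{|F_j|}\sum_{x,y\in F_j}(\Lambda-\Lambda^t)_{xy}\,\big(\psi(\Lambda)-X^t\big)_{xy}\ \ge0. \tag{3.3}$$

Only pairs at distance at most $n$ contribute, and for these the second factor is $1+(X^0-X^t)_{xy}$. Since $H$ has zero row sums,

$$\sum_{x,y\in F_j}(\Lambda-\Lambda^t)_{xy}\le(t-\eta)|F_j|+o(|F_j|).$$

So (3.3) gives $0\le t-\eta+C'\sup_{x,y}|X^0_{xy}-X^t_{xy}|$, with $C'$ independent of $t$. Letting $t\downarrow0$ gives a contradiction.

By the remark after Lemma 2.6, this problem does have bounded, boundedly invertible feasible points. None of them has the form (1.1).

## 4. Primal solutions.

The constraints bound the diagonal of $X^F$, and we need a bound on its norm. We isolate this step.

**DEFINITION 4.1.** Let $d<\infty$. The pair $(G,\phi)$ has the *gap property* if for all $r,K,M$ there is an $\eta>0$ for which the following holds. Let $\Lambda$ be any symmetric matrix of range $r$ on a finite set $F\subset V$, with $\|\Lambda\|\le K$ and eigenvalues less than $d$. If $\psi(\Lambda)_{xx}\le M$ for all $x\in F$, then $\Lambda\preceq(d-\eta)I$.

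**LEMMA 4.2.** *Suppose that $G$ has subexponential growth, and that either $d=\infty$ or the gap property holds. Then, under* (CQ), *$\|\lambda^F\|_\infty\le C$ and $\|X^F\|\le C$ for all windows.*

*Proof.* Proposition 2.8 bounds $\lambda^F$ and $\Lambda^F$, which suffices if $d=\infty$. Otherwise apply the gap property, noting that $X^F_{xx}\le M$. □

The next result shows that on a transitive graph the Laplacian is the worst case. For invariant operators, comparisons of spectral distributions up to dilation are familiar [Gromov and Shubin, 1991]. The matrix below has no invariance and no sign pattern.

**THEOREM 4.3.** *Let $G$ be vertex-transitive. Let $Q\succeq0$ be a matrix of range $r\ge1$ on a finite set $F\subset V$, with $\|Q\|\le K$, $K>0$. Suppose $Qu=0$ for a unit vector $u$, and put $c=2r^2Kv_r$. Then for every continuous nonincreasing $g:[0,\infty)\to[0,\infty)$,*

$$\sum_{x\in F}u_x^2\,g(Q)_{xx}\ \ge\ \frac12\int g(cs)\,dN(s).$$

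*Proof.* Fix $s>0$ with $N(s)>0$, and put $k=1_{[0,s]}(\Delta)/N(s)$. Then

$$0\preceq k\preceq N(s)^{-1}I,\qquad k_{xx}=1,\qquad \sum_{y\sim x}(1-k_{xy})=(\Delta k)_{xx}\le s .$$

Write $k_{xy}=\langle e_x,e_y\rangle$ with unit vectors $e_x$, so that $1-k_{xy}=\frac12\|e_x-e_y\|^2$. Neighbors satisfy $\|e_x-e_y\|^2\le2s$. By the triangle inequality, $0\le1-k_{xy}\le r^2s$ whenever $\operatorname{dist}(x,y)\le r$.

The matrix $Z=(uu^T)\circ k_F$ is positive semidefinite and has trace one. Since $Qu=0$,

$$\langle Q,Z\rangle=-\sum_{x,y}Q_{xy}u_xu_y(1-k_{xy})\le r^2sKv_r=\frac{cs}2 .$$

Let $\Pi=1_{[0,cs]}(Q)$. From $Q\succeq cs(I-\Pi)$ we get $\langle\Pi,Z\rangle\ge\frac12$. On the other hand, $\Pi\circ(N(s)^{-1}I-k_F)\succeq0$, so

$$\langle\Pi,Z\rangle=u^T(\Pi\circ k_F)u\le N(s)^{-1}\sum_xu_x^2\,\Pi_{xx}.$$

Thus the probability measure $\nu(\cdot)=\sum_xu_x^2\,(1_{(\cdot)}(Q))_{xx}$ satisfies $\nu[0,cs]\ge N(s)/2$. This is trivial when $N(s)=0$, so it holds for all $s\ge0$. Each nonempty set $\{g\ge t\}$ is a closed interval starting at $0$. Integrating over $t>0$ gives the result. □

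The weights $u_x^2$ do not depend on $s$. This is what allows all scales to be summed with no regularity assumption on $\psi$.

**THEOREM 4.4.** *Let $G$ be vertex-transitive and let $\phi$ be an entropy. The following are equivalent.*

(a) *Every local problem on $G$ satisfying* (CQ) *has a regular solution.*

(b) *For every such problem, $\|\lambda^F\|_\infty$ and $\|X^F\|$ are bounded over all windows, by a constant depending only on $G,\phi,r,\varepsilon,M$.*

(c) *$G$ has subexponential growth, and either $d=\infty$ or*

$$\int\psi(d-cs)\,dN(s)=\infty\quad\text{for every }c>0. \tag{4.5}$$

*Proof.* Proposition 2.5 shows that (b) implies (a). Examples 3.1 and 3.2 show that (a) implies (c).

Assume (c). By Lemma 4.2 we need only verify the gap property when $d<\infty$. Let $\Lambda$ be as in Definition 4.1, with largest eigenvalue $d-\eta$. Apply Theorem 4.3 to $Q=(d-\eta)I-\Lambda$, which has norm at most $2K$, and to $g(s)=\psi(d-\eta-s)$. With $c=4r^2Kv_r$ this gives

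$$M\ \ge\ \frac12\int\psi(d-\eta-cs)\,dN(s).$$

By (4.5) and monotone convergence, the right side tends to infinity as $\eta\downarrow0$. So $\eta$ has a positive lower bound independent of $F$ and $\Lambda$. □

For the rest of this section $G$ need not be transitive, and $\phi$ is Burg's entropy. With $Q=-\Lambda$, the gap property says that bounds on the range of $Q\succ0$, on $\|Q\|$, and on the diagonal of $Q^{-1}$ together bound $\|Q^{-1}\|$. We will use the formula $(Q^{-1})_{xx}=\max_{f\ne0}f_x^2/f^TQf$.

**DEFINITION 4.6.** A *reversible chain in $G$* is a stochastic matrix $P$ of range 1 on a nonempty finite subset of $V$, with weights $\pi_x>0$ such that $\pi_xP_{xy}=\pi_yP_{yx}$. For $t>0$, the discounted number of returns to $x$ is

$$g_t(x)=\sum_{n\ge0}(1+t)^{-n-1}(P^n)_{xx}.$$

The graph is *robustly recurrent* if $\ \inf_P\max_xg_t(x)\to\infty$ as $t\downarrow0$.

In words, every such chain has a state to which it returns often, within a time independent of the chain. Let $\mathcal E(f)=\frac12\sum_{x,y}\pi_xP_{xy}(f_x-f_y)^2$. Applying the formula above to the symmetric matrix $(1+t)I-\pi^{1/2}P\pi^{-1/2}$ gives

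$$g_t(x)=\max_{f\ne0}\ \frac{\pi_xf_x^2}{\mathcal E(f)+t\sum_y\pi_yf_y^2}. \tag{4.7}$$

**LEMMA 4.8.** *A robustly recurrent graph has the gap property for Burg's entropy.*

*Proof.* Let $Q\succ0$ have range $r\ge1$, norm at most $K$, and $(Q^{-1})_{xx}\le M$ for all $x$. In this proof constants depend only on $D,r,K,M$. Let $\eta$ be the least eigenvalue of $Q$, and let $u$ be an eigenvector, extended by zero to $V$. Put

$$\pi_x=\max_{y\in B(x,r)}u_y^2 .$$

On the finite set $\{\pi>0\}$ consider the Metropolis chain. It has $\pi_xP_{xy}=\min(\pi_x,\pi_y)/D$ for neighbors $x,y$, with the remaining probability on the diagonal.

Let $f$ be a function on this set, and let $\mathcal E_x(f)$ be the part of $\mathcal E(f)$ coming from edges in $B(x,r)$. Then $\sum_x\mathcal E_x(f)\le v_r\mathcal E(f)$. If $u_y\ne0$ and $\operatorname{dist}(x,y)\le r$, every vertex $z$ on a shortest path from $x$ to $y$ has $\pi_z\ge u_y^2$. By the Cauchy–Schwarz inequality along this path,

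$$u_y^2(f_x-f_y)^2\le rD\,\mathcal E_x(f). \tag{4.9}$$

We now use the standard ground state identity, which follows from $Qu=\eta u$:

$$(fu)^TQ(fu)=\eta\sum_xu_x^2f_x^2-\frac12\sum_{x,y}Q_{xy}u_xu_y(f_x-f_y)^2 .$$

Since $|u_xu_y|\le\frac12(u_x^2+u_y^2)$ and $u^2\le\pi$, estimate (4.9) bounds the right side by $\eta\sum\pi_xf_x^2+C\mathcal E(f)$.

Given a state $x$, choose $y\in B(x,r)$ with $u_y^2=\pi_x$. Then

$$\begin{aligned}\pi_xf_x^2&\le2(f_yu_y)^2+2u_y^2(f_x-f_y)^2\\&\le2M\,(fu)^TQ(fu)+2rD\,\mathcal E(f)\ \le\ C\Big(\mathcal E(f)+\eta\sum_z\pi_zf_z^2\Big).\end{aligned}$$

By (4.7), $g_\eta(x)\le C$ at every state. Robust recurrence therefore bounds $\eta$ away from zero. □

**LEMMA 4.10.** *The gap property for Burg's entropy implies subexponential growth.*

*Proof.* Let $a=e^{-\alpha/2}$. Take a breadth-first tree of a ball centered at $o$, and write $x^-$ for the parent of $x$. Define a matrix $T$ on the ball by

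$$(Tf)_o=f_o,\qquad(Tf)_x=\frac{f_x-af_{x^-}}{\sqrt{1-a^2}}\quad(x\ne o).$$

Then $Q=T^TT$ has range 1 and norm bounded in terms of $a$ and $D$. Its inverse is the covariance of a random vector $f$ for which $Tf$ has independent standard normal coordinates. By induction along the tree, $(Q^{-1})_{xx}=1$. Also

$$\|Q^{-1}\|\ge\|T^{-1}\delta_o\|^2=\sum_xe^{-\alpha\operatorname{dist}(o,x)},$$

where the sum is over the ball. The gap property bounds this independently of the ball, so $\sigma(\alpha)<\infty$. □

**THEOREM 4.11.** *Let $G$ be any infinite connected graph of bounded degree, and let $\phi$ be Burg's entropy. Statements* (a) *and* (b) *of Theorem 4.4 are equivalent to each other and to each of the following.*

(d) *Every kernel $Y$ with bounded diagonal and $Y\succeq\varepsilon I$, for some $\varepsilon>0$, agrees on the diagonal and the edges of $G$ with a bounded, boundedly invertible $X\succeq0$ whose inverse has range 1.*

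(e) *$G$ is robustly recurrent.*

*Proof.* Lemmas 4.8, 4.10, and 4.2 show that (e) implies (b). Proposition 2.5 shows that (b) implies (a), and (d) is a special case of (a). It remains to show that (d) fails when (e) fails.

If (e) fails, there is an $M$ such that for every $t\in(0,1]$ some reversible chain has $\max_x g_t(x)\le M$. The matrix $Q=(1+t)I-\pi^{1/2}P\pi^{-1/2}$ has range 1 and satisfies

$$0\prec Q\preceq3I,\qquad(Q^{-1})_{xx}\le M\ \text{ for all }x. \tag{4.12}$$

Its least eigenvalue is $t$, and a corresponding unit eigenvector has $u_x^2\le Mt$ for all $x$.

Delete from $Q$ the rows and columns belonging to a fixed finite set $S$. Conditions (4.12) persist, by the variational formula for the diagonal of the inverse. The restriction $u'$ of $u$ satisfies

$$\|u'\|^2\ge1-|S|Mt,\qquad(u'^TQu')^{1/2}\le\sqrt t+\sqrt{3|S|Mt}.$$

So the least eigenvalue of the submatrix still tends to zero with $t$. By induction we find finite sets $F_k$, at mutual distance at least 2, and matrices $Q_k$ of range 1 on $F_k$ that satisfy (4.12) and $\|Q_k^{-1}\|\to\infty$.

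Let $Y$ be the direct sum of the $Q_k^{-1}$ and of the identity on the remaining vertices. Its diagonal is bounded and $Y\succeq I/3$. Suppose $X$ is as in (d), and put $\hat Q=X^{-1}$.

If $x$ lies in no $F_k$, then $X_{xx}=1$ and $X_{xy}=0$ for all neighbors $y$. Hence $\hat Q_{xx}=(\hat QX)_{xx}=1$, and

$$\|\hat Q^{1/2}\delta_x-X^{1/2}\delta_x\|^2=\hat Q_{xx}+X_{xx}-2=0 .$$

Thus $\hat Q\delta_x=\delta_x$. Since no two of the $F_k$ are adjacent, $\hat Q$ is block diagonal, with a block $\hat Q_k$ on each $F_k$.

The matrices $\hat Q_k$ and $Q_k$ have range 1, and their inverses agree on the diagonal and the edges. So $\langle\hat Q_k-Q_k,\ \hat Q_k^{-1}-Q_k^{-1}\rangle=0$. Strict convexity of $-\log\det$ forces $\hat Q_k=Q_k$. Then $\|X\|\ge\|Q_k^{-1}\|$ for all $k$, a contradiction. □

## 5. Stability.

With the spectral bounds in hand, we can show that for analytic $\psi$ the solution near a vertex depends very little on distant data. First we check that (CQ) makes the constraints uniformly independent.

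**LEMMA 5.1.** *Suppose $G$ has subexponential growth and* (CQ) *holds. There is a $\beta>0$, depending only on $D,r,\varepsilon,M$, such that for $\mu\in\ell_\infty(\mathcal I)$, $H=\sum\mu_iA_i$, and $o\in S_j$,*

$$|\mu_j|\le C\sum_xe^{-\beta\operatorname{dist}(o,x)}\|H\delta_x\| .$$

*Proof.* Let $Y^\pm\succeq0$ have data $b\pm\varepsilon\operatorname{sgn}\mu$, and put $Z=(Y^+-Y^-)/2$. Then $|Z_{xy}|\le M$ and $\mu_i\langle A_i,Z\rangle=\varepsilon|\mu_i|$. For a ball $B$, with $Z_B$ extended by zero,

$$\varepsilon\sum_{i\text{ inside }B}|\mu_i|-C\sum_{i\text{ cut by }B}|\mu_i|\ \le\ \langle H,Z_B\rangle\ \le\ C\sum_{x\in B}\|H\delta_x\| .$$

Now apply Lemma 2.7. □

The next proof uses exponential weights in the manner of [Combes and Thomas, 1973]. In the theorem and its proof, $\alpha$ and $C$ may also depend on $J$.

**THEOREM 5.2.** *Suppose $G$ has subexponential growth,* (CQ) *holds, and $\psi$ is real analytic with $\psi'>0$. Let $J\subset(-\infty,d)$ be a compact interval. There is an $\alpha>0$ with the following property. Let $\lambda,\lambda'\in\ell_\infty(\mathcal I)$ give operators $\Lambda,\Lambda'$ with spectra in $J$, and put $W=\psi(\Lambda')-\psi(\Lambda)$. For any vertex $o$, let $\theta_x=e^{-\alpha\operatorname{dist}(o,x)}$ and $\theta_i=\max_{x\in S_i}\theta_x$. Then*

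$$\sum_i\theta_i^2(\lambda_i'-\lambda_i)^2+\sum_{x,y}\theta_x^2W_{xy}^2\ \le\ C\sum_i\theta_i^2\langle A_i,W\rangle^2 .$$

*Proof.* Put $\mu=\lambda'-\lambda$, $H=\Lambda'-\Lambda$, and $\Theta=\operatorname{diag}(\theta_x)$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and note that $\|\Theta\|_2<\infty$. Set

$$m^2=\sum_i\theta_i^2\mu_i^2,\qquad \rho^2=\sum_i\theta_i^2\langle A_i,W\rangle^2.$$

The constants below do not depend on $\alpha$, provided it is small.

For $0\le t\le1$, the operator $\Lambda_t=\Lambda+tH$ has spectrum in $J$. Fix a contour around $J$ on and inside which $\psi$ is holomorphic, and let $R_t(z)=(zI-\Lambda_t)^{-1}$. Then

$$W=\int_0^1\mathcal D_t[H]\,dt,\qquad\mathcal D_t[Z]=\frac1{2\pi i}\oint\psi(z)\,R_t(z)ZR_t(z)\,dz .$$

On Hilbert–Schmidt operators, left and right multiplication by $\Lambda_t$ are commuting self-adjoint maps. The map $\mathcal D_t$ is the divided difference $(\psi(y)-\psi(y'))/(y-y')$ of these two maps. Its spectrum therefore lies between $\min_J\psi'>0$ and $\max_J\psi'$.

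Let $\tilde\Lambda_t$ have entries $\theta_x\theta_y^{-1}(\Lambda_t)_{xy}$. Then $\Theta\Lambda_t=\tilde\Lambda_t\Theta$, and $\|\tilde\Lambda_t-\Lambda_t\|\le C\alpha$ because the range is $r$. For small $\alpha$, the resolvent $\tilde R_t$ of $\tilde\Lambda_t$ exists on the contour, where it satisfies $\Theta R_t=\tilde R_t\Theta$ and $\|\tilde R_t-R_t\|\le C\alpha$. Hence

$$\Big\|\Theta W-\int_0^1\mathcal D_t[\Theta H]\,dt\Big\|_2\le C\alpha\|\Theta H\|_2 ,$$

and for small $\alpha$,

$$\langle\Theta H,\Theta W\rangle\ge C^{-1}\|\Theta H\|_2^2,\qquad\|\Theta W\|_2\le C\|\Theta H\|_2. \tag{5.3}$$

On the other hand, $\langle\Theta H,\Theta W\rangle=\sum_i\mu_i\sum_{x,y}\theta_x^2(A_i)_{xy}W_{xy}$. For $x\in S_i$ we have $|\theta_x^2-\theta_i^2|\le C\alpha\,\theta_i\theta_x$. Replacing $\theta_x^2$ by $\theta_i^2$ and using Cauchy–Schwarz gives

$$\langle\Theta H,\Theta W\rangle\le m\,\big(\rho+C\alpha\|\Theta W\|_2\big). \tag{5.4}$$

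Finally, choose $o_j\in S_j$ with $\theta_{o_j}=\theta_j$. For $\alpha\le\beta/2$, Lemma 5.1 gives

$$\theta_j|\mu_j|\le C\sum_xe^{-\beta\operatorname{dist}(o_j,x)/2}\,\theta_x\|H\delta_x\| .$$

The matrix of exponentials has row and column sums at most $r\sigma(\beta/2)$, so $m\le C\|\Theta H\|_2$. With (5.3) and (5.4) this yields $\|\Theta H\|_2\le C\rho+C\alpha\|\Theta H\|_2$. For small $\alpha$ the last term is absorbed, and both $m$ and $\|\Theta W\|_2$ are at most $C\rho$. □

**COROLLARY 5.5.** *Suppose the equivalent conditions of Theorem 4.4 or of Theorem 4.11 hold, and $\psi$ is real analytic with $\psi'>0$. Then each local problem satisfying* (CQ) *has exactly one regular solution $\lambda$. For every window $F$ and every $j\in\mathcal I_F$,*

$$|\lambda_j-\lambda_j^F|\le Ce^{-\operatorname{dist}(S_j,V\setminus F)/C}.$$

*If $\|b'-b\|_\infty\le\varepsilon/2$, the regular solution $\lambda'$ for $b'$ satisfies $\|\lambda'-\lambda\|_\infty\le C\|b'-b\|_\infty$.*

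*Proof.* For two regular solutions, apply Theorem 5.2 with an interval containing both spectra. The right side vanishes, which proves uniqueness. The solution is therefore the limit constructed in Proposition 2.5. By (b), we may now take $J$ to depend only on $G,\phi,r,\varepsilon,M$.

Compare $\lambda$ with $\lambda^F$, extended as in Proposition 2.5, and take $o\in S_j$. The numbers $\langle A_i,W\rangle$ are bounded, and they vanish for $i\in\mathcal I_F$. Every other index has $\operatorname{dist}(o,S_i)\ge\operatorname{dist}(o,V\setminus F)-r$. Since $\sum_i\theta_i\le r\sigma(\alpha)$, the first estimate follows.

For the last claim, $b'$ satisfies (CQ) with $\varepsilon/2$, and $\langle A_i,W\rangle=b_i'-b_i$. □

By uniqueness, any symmetry of the problem is shared by its solution. In particular, stationary covariance data on $\mathbb Z^2$ give the stationary maximum entropy spectrum of [Woods, 1976] and [Lang and McClellan, 1982].

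## 6. Special cases.

Robust recurrence can often be checked from simple random walk alone.

**PROPOSITION 6.1.** *Suppose that for each $\delta>0$ there is an $R$ with this property: for every vertex $o$, some $f:V\to[0,1]$ supported in $B(o,R)$ has $f_o=1$ and $\sum_{\text{edges }xy}(f_x-f_y)^2\le\delta$. Then $G$ is robustly recurrent. This applies whenever $v_R=O(R^2)$.*

*Proof.* Given a reversible chain, let $o$ maximize $\pi$, and normalize so that $\pi_o=1$. Then $\pi_xP_{xy}\le1$ for all $x,y$. Using the restriction of $f$ in (4.7) gives $g_t(o)\ge1/(\delta+tv_R)$, which proves the first claim.

If $v_R=O(R^2)$, take $f_x=\big(1-\log(1+\operatorname{dist}(o,x))/\log(1+R)\big)^+$. Its energy is $O(1/\log R)$, uniformly in $o$. □

**COROLLARY 6.2.** *For Burg's entropy on a vertex-transitive graph, the conditions of Theorem 4.11 hold if and only if simple random walk is recurrent. For a Cayley graph of an infinite finitely generated group, they hold if and only if the group contains $\mathbb Z$ or $\mathbb Z^2$ with finite index.*

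*Proof.* Recurrence means that a vertex has zero capacity [Woess, §2, 2000]. By transitivity, this is the hypothesis of Proposition 6.1. Conversely, Theorem 4.4 gives $\int s^{-1}dN(s)=\infty$, which says that the Green function is infinite. The last statement follows from Varopoulos's classification of recurrent groups [Woess, §3, 2000]. □

*Examples 6.3.* Without transitivity, ordinary recurrence is neither sufficient nor necessary.

(i) Attach the cube $\{0,\dots,n\}^3$ by a corner to the $n$th vertex of a half-line, for each $n$. This graph is recurrent. It contains every finite subgraph of $\mathbb Z^3$, so by Corollary 6.2 it is not robustly recurrent.

(ii) A tree is robustly recurrent if and only if it has subexponential growth. Necessity follows from Lemmas 4.8 and 4.10. For sufficiency we verify (d). Scale the diagonal of $Y$ to one, so that its edge entries are at most some $\rho<1$ in absolute value. Define $T$ on the whole tree as in Lemma 4.10, with these entries in place of $a$. The entries of $T^{-1}$ are bounded by $\rho^{\operatorname{dist}(x,y)}$, so $X=(T^TT)^{-1}$ is bounded and is the required completion. Such a tree can be transient. An example is the binary tree with each edge of generation $k$ subdivided into $k$ edges.

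The next statement concerns only finite matrices.

**COROLLARY 6.4.** *Consider a partial matrix prescribed on the diagonal and the edges of an $n$-vertex subgraph of $\mathbb Z^2$. Suppose its diagonal is at most $M$ and it has a completion $Y\succeq\varepsilon I$. Then its maximum determinant completion $X$ satisfies*

$$C^{-1}I\preceq X\preceq CI,$$

*where $C$ depends only on $\varepsilon$ and $M$. For $0<\delta\le\frac12$, the entries of $X^{-1}$ on the diagonal and the edges (all others vanish) can be computed to accuracy $\delta$ in at most $Cn\log^8(1/\delta)$ arithmetic operations. For $m\ge3$ there are $\varepsilon,M$ for which $\|X\|$ is unbounded over the finite subgraphs of $\mathbb Z^m$.*

*Proof.* Prescribe $X_{xx}=1$ at the other vertices of $\mathbb Z^2$. The two-sided bound follows from Theorem 4.11(b), since $X^{-1}=-\Lambda^F$ when $F$ is the given vertex set. The regular solution of the extended problem corresponds to $X\oplus I$.

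By Corollary 5.5, each multiplier is determined to within $\delta/2$ by a ball with $\ell=O(\log^2(1/\delta))$ vertices. The dual problem there minimizes the self-concordant function $-\sum b_i\lambda_i-\log\det(-\Lambda)$. By the two-sided bound, its value at $\Lambda=-I$ is within $O(\ell)$ of the minimum, and its Hessian at the minimizer is at least $C^{-1}I$. The damped Newton method therefore reaches accuracy $\delta/2$ in $O(\ell+\log\log(4/\delta))$ steps [Nesterov, §4.1, 2004]. Each step costs $O(\ell^3)$ operations, and there are at most $3n$ multipliers.

For $m\ge3$, Corollary 6.2 gives a completion problem on the edges of $\mathbb Z^m$ that satisfies (CQ) and has no regular solution. By Propositions 2.5 and 2.8, its window solutions are unbounded in norm. □

The constant cannot be polynomial in $M$. For $0<t\le\frac12$, the operator $X=(\Delta+tI)^{-1}$ on $\mathbb Z^2$ is the regular solution for its own data. It satisfies $X\succeq I/9$, and it has diagonal of order $\log(1/t)$ and norm $1/t$.

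We end with the lattices $\mathbb Z^m$ and general entropies. Here $N$ is the distribution of $\sum_j2(1-\cos\omega_j)$ for $\omega$ uniform on $[-\pi,\pi]^m$, and this function is comparable to $|\omega|^2$. By monotonicity of $\psi$ and a change of scale, (4.5) becomes

$$\int_0^1\psi(d-t^2)\,t^{m-1}\,dt=\infty .$$

In particular, the hypothesis $\lim_{y\uparrow d}(d-y)\psi(y)>0$ of [Borwein and Lewis, Thm. 5.5, 1991] suffices for every local problem satisfying (CQ) on $\mathbb Z$ or $\mathbb Z^2$.

*Examples 6.5.* The table covers the objectives listed in [Borwein and Lewis, 1991] that are finite on $(0,\infty)$. The last column gives exactly those $m$ for which every local problem on $\mathbb Z^m$ satisfying (CQ) has a regular solution.

| $\phi(x)$ | $d$ | $\psi(y)$ | dimensions |
|---|---|---|---|
| $1/x$ | $0$ | $(-y)^{-1/2}$ | $m=1$ |
| $-\log x$ | $0$ | $-1/y$ | $m\le2$ |
| $x\log x-(1+x)\log(1+x)$ | $0$ | $1/(e^{-y}-1)$ | $m\le2$ |
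| $(\gamma x-x^\gamma)/(1-\gamma)$, $\ 0<\gamma<1$ | $\gamma/(1-\gamma)$ | $(1-y/d)^{-1/(1-\gamma)}$ | $m\le2/(1-\gamma)$ |
| $x\log x-x$ | $\infty$ | $e^y$ | all |
| $x^p/p$, $\ p>1$ | $\infty$ | $(y^+)^{1/(p-1)}$ | all |
| $e^x-1$ | $\infty$ | $\log\max(y,1)$ | all |

Corollary 5.5 applies to the first five rows, in the dimensions shown.
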